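\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\qed}{\hfill$\square$\medskip}
\begin{document}

\title{Large-buffer loss probabilities in terms of the infinite-buffer queue:\\
$GI/GI/m/n$ in heavy traffic and $GI/GI/1/n$ at every load below one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p_n$ be the loss probability of the $GI/GI/m/n$ system with load $\rho<1$, and let $q_n$ be the probability that an arrival finds at least $n$ customers when the buffer is infinite. For interarrival and service times with finite variances, we prove that the classical approximation $p_n\approx(1-\rho)q_n/(1-\rho q_n)$ has vanishing relative error as $\rho\uparrow1$ and $n\to\infty$, at any relative speed. For one server we find a formula for $p_n$ that is asymptotically exact at every fixed $\rho<1$ and requires only finite means. When one of the two distributions is nonarithmetic, this formula holds uniformly in $\rho<1$ if and only if the idle period at load one has finite mean. For one server and $\rho\le1$ we also show that $p_n-p_{n+1}$ is asymptotic to a nonincreasing sequence, although $p_n$ need not be convex. This gives local theorems at critical load with neither distribution exponential.
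\end{abstract}

\section{Introduction}

We study the $GI/GI/m/n$ system, which has $m$ identical servers, serves customers in order of arrival, and holds at most $n$ of them, counting those in service. Let $T$ and $S$ be independent positive random variables of mean 1, not both constant. Interarrival times are distributed as $T$ and service times as $m\rho S$, so that $\rho$ is the load. The number $m$ and the laws of $T$ and $S$ are fixed, while $n$ and $\rho$ vary. Put $\delta=1-\rho$ and $v=\mathrm{Var}\,T+\mathrm{Var}\,S$. Simultaneous events are handled one at a time, departures first. The loss probability $p_n$ is the limiting expected fraction of arrivals that are lost. For $\rho<1$, let $q_n$ be the stationary probability that an arrival to the corresponding infinite-buffer system finds at least $n$ customers.

For one exponential server, $1/p_n$ satisfies a convolution recurrence. Starting from the representation of Miyazawa [14], Abramov [1] applied Tauberian theorems to this recurrence. He obtained the asymptotics at fixed load, a heavy traffic formula, and the local relation $1/p_{n+1}-1/p_n\to2/v$ at $\rho=1$, simplifying and extending the results of Choi, Kim and Wee [8]. Several exponential servers are treated in [2]. For models with finitely many phases see [6], [13], [15], for diffusion limits see Whitt [22], and for systems that bound the workload instead of the queue length see [4], [12], [17].

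With general distributions there is no such recurrence. In practice one uses the approximation
$$
p_n\approx\frac{(1-\rho)q_n}{1-\rho q_n},
\eqno(1.1)
$$
which is exact for $M/GI/1/n$ and $M/M/m/n$. See Tijms [21], and also [19], [16] for a related approximation and numerical comparisons. A diffusion limit cannot justify (1.1) when $n\delta\to\infty$. Yet this is the range of very small loss probabilities, which depend on the whole tail of $S$.

Theorem 3.1 shows that if $v<\infty$, the two sides of (1.1) are asymptotically equivalent as $\rho\uparrow1$ and $n\to\infty$ in any manner.

For $m=1$ we go further. Let $V,V'$ be independent copies of the stationary sojourn time in the infinite-buffer queue. Independently of them, let $A_k$ be the partial sums of independent copies of $T$, and let $N(t)=\#\{k\ge1:A_k<t\}$. Then $q_n=\Pp\{N(V)\ge n\}$. Define
$$
J_n=\Pp\{N(V+V')=N(V)\ge n\}.
$$
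We prove that, as $n\to\infty$,
$$
p_n=\frac{J_n}{1-q_n}\,[1+o(1)].
\eqno(1.2)
$$
At fixed $\rho<1$ this needs no further assumption (Theorem 3.2). If $T$ or $S$ is nonarithmetic, it holds uniformly in $\rho\in(0,1)$ if and only if
$$
\E\Big[\frac{T^2}{h(T)};\,T>1\Big]<\infty,\qquad\mbox{where } h(x)=\E[S\min(S,x)]
\eqno(1.3)
$$
(Theorem 3.3). In particular, $S$ may have any tail when $\E T^2<\infty$. Theorems 3.4--3.6, also for one server, deal with the critical load and with the gain from one extra waiting place. To our knowledge, (1.1) has not been justified in this generality before, and (1.2) is new.

Our method is to evaluate the expected future losses of the finite system along a trajectory of the infinite one, much as one compares two policies in Markov decision theory. The trajectory may reach level $n$ in a complicated way, but both systems reach it in the same way. Hence no large deviation estimate is needed.

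\section{Auxiliary results. Comparison and renewal estimates}

Positive constants $c,C$ depend only on $m$ and the laws of $T$ and $S$, and may change from line to line. Standard facts on queues, random walks and renewal processes are taken from Asmussen [5].

A state consists of the number of customers, the residual times of the services in progress, and the time to the next arrival. Let $\Lambda_k(x)$ be the expected number of losses among the next $k$ arrivals to the finite system in state $x$. Write $j^\circ$ for the state with $j$ customers, none of whom has begun service, and an arrival due at once. The \emph{free process} $X(t)$ is the number of arrivals minus the number of departures when all servers work without interruption.

\medskip
{\bf Lemma 2.1.} {\it
(i) Lengthening a residual service time does not decrease $\Lambda_k$, and removing a customer does not increase it. This also holds conditionally on the arrival epochs.

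(ii) Adding a customer to the end of the queue, when there is room, increases $\Lambda_k$ by an amount in $[0,1]$.

(iii) Let $1/2\le\rho\le1$. If $x$ has $j\ge m$ customers, residual service times with sum $z$, and time $r$ to the next arrival, then $|\Lambda_k(x)-\Lambda_k(j^\circ)|\le C(1+z+r)$.

(iv) The limit $p_n=\lim_k\Lambda_k(0^\circ)/k$ exists, and $p_n\to0$ uniformly in $1/2\le\rho\le1$.}

\medskip
{\bf Proof.} We use the coupling of Sonderman [20]. Fix the arrival epochs. Number the customers in order of admission, beginning with those present, and attach the service times to these numbers. Let $d_j$ be the $j$th departure epoch, with $d_j=0$ for $j\le0$. Unless initially present, customer $j$ is the first arrival after customer $j-1$ that comes no earlier than $d_{j-n}$. Its service starts at the later of its admission and $d_{j-m}$. Here $d_{j-m}$ is an order statistic of the completion epochs of customers $1,\dots,j-1$.

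These operations are monotone, so by induction a longer service delays every admission. The same induction, with indices shifted by one, shows that removing a customer together with its service time advances every subsequent admission. If instead a customer is added and the sequence of service times is kept, then for every $j$ the $j$th customer is admitted no later than before. Hence at most one more arrival is lost. This proves (i) and (ii).

For the lower bound in (iii), remove the customers in service just before the next arrival. The expected number who have left or been removed is at most $C(1+r)$, and (ii) applies. For the upper bound, prolong the current services to the first arrival epoch by which all of them would have ended. The expected number of earlier arrivals is at most $C(1+z)$. Each of them is either lost or costs at most 1 by (ii).

By (i), $\Lambda_k(0^\circ)$ is superadditive, so $p_n$ exists. For the last assertion, divide time into blocks of length $l$. For any disjoint time intervals and any $b>0$,
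$$
\sum_{\rm intervals}(\mbox{increment of }X-b)^+\le
\sum_{\rm blocks}\Big[(\mbox{increment of }X)^++\Big(\mbox{number of upward jumps}-\frac b2\Big)^+\Big],
\eqno(2.1)
$$
because an interval consists of whole blocks and at most two partial ones. Insert a customer whenever a server would become idle. This increases the expected losses, and the content now follows $X$ between the barriers $m$ and $n$. A maximal run of $j$ losses with no insertion between them requires $X$ to rise by $n-m+j$ since the preceding insertion. So (2.1) with $b=n-m$ bounds the losses. By the law of large numbers, the first term of each block has mean $o(l)$, uniformly in the block and in $\rho$. The mean of the second tends to zero uniformly as $n\to\infty$. Let $n\to\infty$ and then $l\to\infty$. \qed

For $0<s<1$ let
$$
\Phi(x)=(1-s)\sum_{k\ge1}s^k\Lambda_k(x)=\E_x\sum_{k\ge1}s^k\,{\bf 1}\{\mbox{arrival $k$ is lost}\}.
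$$
Parts (i)--(iii) hold for $\Phi$ as well, and $(1-s)\Phi(j^\circ)\to p_n$ as $s\uparrow1$.

The next lemma compares the two systems near level $n$. Fix a large integer $K$ and let $n\ge m+K$. Suppose that at time 0 an arrival finds $n$ customers, and that the residual service times have sum $z$ and maximum $t_0$. Put $\mu=1/(m\rho)$ and $B=K+\mu z$.

In the infinite system, let $\tau$ be the first time the content falls to $n-K$. Let $\nu$ be the number of arrivals in $[0,\tau)$, and $\nu^+$ the number of these that find at least $n$ customers.

Run the finite system with the same arrival and departure epochs. Whenever a departure before $\min(t_0,\tau)$ would leave $n-K$ customers in it, insert one customer. Let $\hat\tau$ be the first departure that leaves $n-K$ customers and is not compensated in this way. The finite content never exceeds the infinite one, so $\hat\tau\le\tau$. Let $\hat\nu$, $\hat L$ and $\hat M$ count the arrivals, losses and insertions before $\hat\tau$, including the loss at time 0.

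At a stopping time $\sigma$, write $z_\sigma$ for the sum of the residual service times and $r_\sigma$ for the time to the next arrival.

\medskip
{\bf Lemma 2.2.} {\it Let $v<\infty$. There are numbers $\eta_K\to0$ such that, uniformly in $n$, in the initial state and in $\rho<1$ close to 1,
$$
\E(1+z_\tau+r_\tau+z_{\hat\tau}+r_{\hat\tau}+\hat M)\le\eta_KB,\qquad
\E(\nu-\nu^++\hat\nu)\le CKB,
\eqno(2.2)
$$
$$
\delta\E\nu=B[1+O(\eta_K+\delta)],\qquad \E\hat L=B[1+O(\eta_K+K\delta)].
\eqno(2.3)
$$}

{\bf Proof.} Take $X(0)=0$ and $Y=K+1+X$, so that $\tau$ is the first zero of $Y$. The drift is negative, so $\tau$ and $\nu$ have finite means. Wald's identity, applied to the arrivals and to each server, gives for a stopping time $\sigma\le\tau$
$$
\E Y(\sigma)=B+\E r_\sigma-\mu\E z_\sigma-(\delta/\rho)\E\sigma,
\qquad\mbox{and also}\qquad \E\nu=\E(\tau+r_\tau).
\eqno(2.4)
$$
Below, $o(B)$ refers to $K\to\infty$ and is uniform in the other parameters.

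\emph{Step 1: the initial services.} Before $t_0$ one server completes nothing. The others have total rate $(m-1)/(m\rho)$, which is bounded away from 1. The supremum of a random walk with negative drift and finite variance has finite mean. Applying this to each of the renewal processes, we get
$$
X(t)\ge c\cdot\#\{\mbox{arrivals in }(0,t]\}-\zeta\quad\mbox{for }t<t_0,\qquad \E\zeta\le C.
\eqno(2.5)
$$
Thus $\Pp\{\tau<t_0\}\le C/K$, and the initial services contribute at most $Cz/K$ to $\E z_\tau$ and to $\E z_{\hat\tau}$. A maximal run of $j$ insertions requires $X$ to fall by $K-1+j$ since the preceding loss. Using (2.1) for $-X$ on $[0,t_0)$, as in Lemma 2.1(iv), we obtain $\E\hat M=o(B)$.

\emph{Step 2: later services.} Let $\sigma$ be a stopping time that can only be postponed if one server is stopped forever at one of its service starts. Examples are $\tau$, $\hat\tau$, constant times, and the first time $t\ge t_0$ with $Y(t)\le y$. We claim that the services started after time 0 contribute at most $C$ to $\E z_\sigma$.

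Fix a server and condition on the arrivals and on all other servers. Suppose its $j$th new service, of length $S_j$, starts no later than $\sigma$. Let $\theta_j$ be the time from that start to $\sigma$ if this service never ended. Then $\theta_j$ is determined by $S_1,\dots,S_{j-1}$, and the contribution of the service is $(S_j-\theta_j)^+$. After the first start with $\theta_j\le t$, the time $\sigma$ comes within $t$ units. Hence the expected number of such starts is at most $C(1+t)$. The expected contribution of the server is therefore at most
$$
C\int_0^\infty(1+t)\,\Pp\{m\rho S>t\}\,\mbox{d}t\le C.
$$
With Step 1, this gives $\E(z_\tau+z_{\hat\tau})=o(B)$.

\emph{Step 3: occupation times.} We claim that, from any state at an arrival epoch and for $y\ge1$,
$$
\E\,\#\{\mbox{arrivals before $\tau$ that leave }Y\le y\}\le Cy^2.
\eqno(2.6)
$$
It suffices to consider large $y$. Repeat the following trial. First wait until the current services have ended. Next wait until $Y\le y$. Then wait $y^2$ time units, and finally wait for an arrival.

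By (2.5), the first stage contributes $O(y)$ to (2.6). The second contributes nothing, and the rest contribute $O(y^2)$. By Step 2, with probability at least $1/2$ the residual service times at the start of the third stage are bounded by a constant. In that case, since $v>0$, the central limit theorem shows that $X$ falls by at least $y$ during that stage with probability at least $c$. So each trial reaches $\tau$ with probability at least $c/2$, which proves (2.6). Taking $y=K$ gives $\E(\nu-\nu^+)\le CK^2$.

For $\hat\tau$, use trials consisting only of the first and third stages, with $y=K$. A fall of $X$ by $K$ after $t_0$ forces $\hat\tau$ to occur. The first stage lasts $t_0$ in the first trial, and has mean at most $C$ in later trials by Step 2. Hence $\E\hat\tau\le z+CK^2$. Wald's identity for $\min(T,1)$ now gives $\E\hat\nu\le C(1+\E\hat\tau)\le CKB$.

\emph{Step 4: residual interarrival times.} For every $\epsilon>0$,
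$$
\E r_{\hat\tau}\le\epsilon K+\E\hat\nu\cdot\E[T;T>\epsilon K].
$$
Since $\E T^2<\infty$, it follows that $\E r_{\hat\tau}=o(B)$.

The time needed for $y$ departures is at least $cy$, except with probability $C\mbox{e}^{-cy}$. So an arrival that leaves $Y=y$ contributes at most $\omega(y)=\E(T-cy)^++C\mbox{e}^{-cy}$ to $\E r_\tau$. The function $\omega$ is decreasing and integrable. Apply (2.4) at the first time $Y$ either vanishes or exceeds $y$. It shows that $Y$ exceeds $y$ before $\tau$ with probability at most $(B+1+\E r_\tau)/y$. Using (2.6) on the ranges $(y,2y]$, we obtain
$$
\E r_\tau\le Cy_0^2+C(B+\E r_\tau)\sum_{y=y_0,2y_0,4y_0,\dots}y\,\omega(y).
$$
The sum tends to zero as $y_0\to\infty$, and $\E r_\tau<\infty$. Hence $\E r_\tau=o(B)$, which completes (2.2).

Finally, $Y(\tau)=0$ and $Y(\hat\tau)=\hat L-\hat M$. Substituting these values in (2.4) gives (2.3). \qed

In the rest of this section $m=1$ and $\rho\le1$. Suppose the finite system holds $j$ customers, a service is just starting, and the next arrival comes after time $r$. Let $\nu$ and $L$ count the arrivals and losses until the system empties, and define the \emph{cost}
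$$
w_n(j,r)=\E(L-p_n\nu).
$$
This is finite. Indeed, since $\Pp\{S<T\}>0$, from any service start the system empties within a bounded number of services with probability bounded below. So the number served has a geometric tail, uniformly in $\rho\le1$ for fixed $n$, and Wald's identity bounds $\E\nu$. By the renewal reward theorem, an ordinary busy period, counting the arrival that opens it, has cost zero.

\medskip
{\bf Lemma 2.3.} {\it There are numbers $\epsilon_n\to0$, independent of $\rho\le1$ and of $r$, such that $0\le w_n(1,r)\le\epsilon_n$ for $n\ge2$.}

\medskip
{\bf Proof.} Let $x$ be the state in question. Splitting $\Phi(x)$ at the end of the busy period shows that $\Phi(x)-\Phi(0^\circ)\to w_n(1,r)$ as $s\uparrow1$. Lemma 2.1 gives the lower bound. It remains to show that $\Lambda_k(x)-\Lambda_k(0^\circ)\le\epsilon_n$ for all $k$.

Let $\rho S_0$ be the service time of the initial customer. Measure time from the first arrival, at which this customer has residual work $y=(\rho S_0-r)^+$. We may assume $y>0$. Call this system the first one, and the initially empty system the second. Give both the same arrivals and the same service times $S_1,S_2,\dots$, in order of admission. If the first system empties without a loss, the two agree from then on.

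Otherwise, let $\sigma$ be its first departure after its first loss. Then $\sigma=y+S_1+\dots+S_i$ for some $i\ge0$, and the first system has admitted $i+n-1$ arrivals. Let $j$ be the least integer with $S_{i+1}+\dots+S_{i+j}>y$. At time $\sigma$ the second system has not completed service $i+j$, so it has admitted at most $i+j+n-1$ arrivals.

Consider a third system which at time $\sigma$ has completed $i+j$ services, holds $n-1$ customers, and is starting service $i+j+1$. By the induction in Lemma 2.1, its admission count from then on is at least that of the second system. Since $j$ is a stopping time, its future admissions have the same conditional law as those of the first system. So at every horizon the expected difference in losses is at most $\E[j;\mbox{a loss occurs}]$.

Let $U_S$ be the renewal function of $S$, counting the renewal at 0. Let $M$ be the maximal content in a busy period of the infinite system with $\rho=1$, opened by two customers of whom the first has service time $S_0$. By monotonicity, the last expectation is at most $\epsilon_n=\E[U_S(S_0);M>n]$. Since $M<\infty$ a.s. and $\E U_S(S_0)<\infty$, we have $\epsilon_n\to0$. \qed

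For $\rho<1$ the stationary waiting time $W$ is the supremum of the random walk with steps $\xi=\rho S-T$. Put $F(x)=\Pp\{W\le x\}$. Then $F/F(0)$ is the renewal function of the strict ascending ladder heights, so $F$ is subadditive.

The idle period $I_\rho$ is the absolute value of the first weak descending ladder height. It has the law of $T-V$ given $T\ge V$, and $\E I_\rho=\delta/F(0)$. As $\rho\uparrow1$ the walk increases to the walk with $\rho=1$. Each of these ladder epochs is therefore eventually constant, and $I_\rho\to I_1$ a.s.

We use the following theorem of Chow [9]. For a nondegenerate centred walk with steps $\xi$, the descending ladder height has finite mean if and only if
$$
\int_1^\infty\frac{x^2}{\E[\xi^+\min(\xi^+,x)]}\,\Pp\{-\xi\in\mbox{d}x\}<\infty.
$$
For $\rho\le1$ close to 1 and $x\ge1$, the denominator lies between $ch(x)$ and $h(x)$. Indeed, $\Pp\{\xi>c\}\ge c$, and $\xi\ge S/4$ on $\{T\le2,S\ge8\}$. Also $-\xi\le T$, and $-\xi\ge T/2$ on $\{S\le2,T\ge4\}$. Hence (1.3) is equivalent to $\E I_1<\infty$.

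\medskip
{\bf Lemma 2.4.} {\it For $\rho<1$ close to 1 and $x\ge1$,
$$
F(x)\le CxF(0),\qquad F(x)\le C\delta x/h(x).
\eqno(2.7)
$$
Under (1.3) the variables $I_\rho$ are uniformly integrable, and for all real $y$
$$
|F(y)-F(x)|\le CF(x)\frac{1+|y-x|}{x}.
\eqno(2.8)
$$}

{\bf Proof.} With probability at least $c$ the walk begins with a run of negative steps taking it below $-1$. Thus $F(0)\ge cF(1)$, and subadditivity gives the first bound.

For the second, take a concave function $g$ whose derivative is 1 on $(-\infty,0]$, is 0 on $[2x,\infty)$, and is linear between. Then
$$
g((W+\xi)^+)-g(W)\le(W+\xi)^-+g'(W)\xi-{\bf 1}\{W\le x\}\frac{\xi^+\min(\xi^+,x)}{4x}.
$$
The left side has mean zero, while $\E(W+\xi)^-=\delta$ and $\E\xi<0$. This proves (2.7).

Now assume (1.3). By (2.7), for $b\ge1$,
$$
\E(I_\rho-b)^+\le\frac{\E[TF(T);T>b]}{F(0)}\le C\,\E I_\rho\cdot\E\Big[\frac{T^2}{h(T)};T>b\Big].
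$$
Choosing one large $b$ shows that $\E I_\rho\le2b$. Letting $b\to\infty$ then gives uniform integrability.

By optional stopping, an excursion between descending ladder epochs rises by more than $x$ with probability at most $\E I_\rho/x$. For $t>0$, the expected number of excursions begun before the walk falls to $-t$ or below is at most $C(1+t)$. Restarting the walk at that moment, we get
$$
F(x)\ge[1-C(1+t)/x]\,F(x+t).
$$
This gives (2.8) when $(1+|y-x|)/x$ is small. Otherwise (2.8) follows from monotonicity and subadditivity. \qed

{\bf Lemma 2.5.} {\it Let $T$ or $S$ be nonarithmetic. Then $J_n/(q_nF(0))\to\E I_1\in(0,\infty]$ as $\rho\uparrow1$, uniformly in $n\ge1$. In particular, $J_n\sim\delta q_n$ uniformly in $n$ under (1.3).}

\medskip
{\bf Proof.} We have $J_n=\sum_{k\ge n}\Pp\{0<V-A_k\le A_{k+1}-A_k-V'\}$. The variable $V$ is the supremum of the walk started from an independent service time. By the strong Markov property at the passage above $A_n$, given $V>A_n$ we can write $V-A_n=O+W$. Here the overshoot $O>0$ is independent of $W$. Hence
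$$
J_n=q_nF(0)\,\E\,\#\{k\ge0:0<O+W-A_k\le I_\rho\},
\eqno(2.9)
$$
where $O$, $W$, $(A_k)$ and $I_\rho$ are independent.

Given $O$ and $I_\rho=b$, the mean of this count is at most $C(1+b)$. We claim that it tends to $b$, uniformly in $O$ and in bounded $b$. By (2.7), $W\to\infty$ in probability. If $T$ is nonarithmetic, the claim follows from Blackwell's theorem.

If $T$ has span $d$, it follows from the arithmetic renewal theorem, provided $W$ is asymptotically uniform modulo $d$. For a nonzero multiple $\theta$ of $2\pi/d$, Lindley's equation gives
$$
|\E\mbox{e}^{i\theta W}|\,|1-\E\mbox{e}^{i\theta\rho S}|\le|\theta|\delta.
$$
Since $S$ is then nonarithmetic, $\E\mbox{e}^{i\theta W}\to0$, as required.

The lemma follows by uniform integrability when $\E I_1<\infty$, and by truncating $I_\rho$ otherwise. \qed

\section{The main results on the loss probability}

We begin with the approximation (1.1).

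\medskip
{\bf Theorem 3.1.} {\it Let $m\ge1$ and $v<\infty$. As $\rho\uparrow1$ and $n\to\infty$ in any manner,
$$
p_n=\frac{(1-\rho)q_n}{1-\rho q_n}\,[1+o(1)].
\eqno(3.1)
$$}

{\bf Proof.} If $q_n=0$, the infinite system started empty never exceeds $n$, and $p_n=0$. Assume $q_n>0$ and fix a large $K$. Consider the stationary ergodic version of the infinite system. A \emph{high period} starts when an arrival finds $n$ customers and no high period is in progress. It ends when the content falls to $n-K$.

Take expectations under the Palm distribution of the starts of high periods, and use the notation of Lemma 2.2. Let $\nu_0$ be the number of arrivals between the end of the period and the start of the next one. Put $\Gamma=\E(\nu+\nu_0)$, which is finite. Then
$$
\Gamma q_n=\E\nu^+,\qquad \Gamma(1-q_n)=\E(\nu_0+\nu-\nu^+).
\eqno(3.2)
$$
By (2.3), $\E B<\infty$.

Let $x_1$ and $x_2$ be the states just before the arrivals that open this period and the next. They have the same law. Let $x'$ be the state of the infinite system at $\tau$, and $\hat x$ that of the finite system at $\hat\tau$. By Lemma 2.1(ii), each insertion changes $\Phi$ by at most 1. Writing $\hat L_s$ for the discounted version of $\hat L$, we therefore have
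$$
\E\Phi(x_1)=\E[\hat L_s+s^{\hat\nu}\Phi(\hat x)]+O(\E\hat M).
$$
Between high periods the infinite system moves exactly as a finite system that suffers no losses. Hence
$$
\E\Phi(x')=\E[s^{\nu_0}\Phi(x_2)].
$$
Put $\Phi^\circ=\Phi((n-K)^\circ)$ and $\phi=\Phi-\Phi^\circ$. Adding the two relations gives
$$
\Phi^\circ\,\E(2-s^{\hat\nu}-s^{\nu_0})=\E\hat L_s+\E[s^{\hat\nu}\phi(\hat x)]-\E\phi(x')-\E[(1-s^{\nu_0})\phi(x_2)]+O(\E\hat M).
$$
Both $\hat x$ and $x'$ have $n-K$ customers. By Lemma 2.1(iii) and (2.2), their terms and $\E\hat M$ are $O(\eta_K\E B)$, uniformly in $s$. By Lemma 2.1(ii) and (iii), $|\phi(x_2)|$ is at most $C$ times the value of $B$ for the next period. So its term vanishes as $s\uparrow1$, by dominated convergence. In the limit, (2.3) yields
$$
p_n\E(\hat\nu+\nu_0)=\E B\,[1+O(\eta_K+K\delta)].
$$
Combining this with (3.2), (2.2) and (2.3), we obtain
$$
\Gamma p_n(1-q_n)=\E B\,[1+O(\eta_K+K\delta+Kp_n)],\qquad
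\Gamma\delta q_n=\E B\,[1+O(\eta_K+K\delta)].
$$
The unknown quantities $\Gamma$ and $\E B$ cancel in the ratio. Moreover, $p_n\to0$ by Lemma 2.1(iv). Let first $\delta\to0$ and $n\to\infty$, and then $K\to\infty$. This gives $p_n(1-q_n)\sim\delta q_n$. Since $p_n(1-\rho q_n)=p_n(1-q_n)+p_n\delta q_n$, relation (3.1) follows. \qed

From now on $m=1$. The numbers $\epsilon_n$ are those of Lemma 2.3.

\medskip
{\bf Theorem 3.2.} {\it Let $m=1$, $\rho<1$ and $n\ge2$. Then
$$
(1-\epsilon_n)J_n\le p_n\le\frac{J_n}{1-q_{n-1}}.
\eqno(3.3)
$$
In particular, (1.2) holds for each fixed $\rho<1$, with no moment assumption beyond finite means.}

\medskip
{\bf Proof.} Let $Q$ be the content during a busy period of the infinite system. Then $\min(Q,n)$ is the content of a finite system in which a customer is inserted at every departure that leaves $Q\ge n$. Its losses are the arrivals that find $Q\ge n$. By level crossing, there are as many losses as insertions.

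Let $R$ be the time from a departure to the next arrival. An insertion at this departure changes the cost by
$$
d(R)=w_n(n,R)-w_n(n-1,R).
$$
Allow successively the first $0,1,2,\dots$ insertions. All the resulting busy periods lie within that of $Q$, so dominated convergence applies. The cost with no insertions is zero. With $\nu$ the number of arrivals in the busy period of $Q$, we get
$$
\E\,\#\{\mbox{insertions}\}-p_n\E\nu=\E\sum_{\rm insertions}d(R).
$$
A typical departing customer leaves $N(V)$ customers behind, and $R=A_{N(V)+1}-V$. Dividing by $\E\nu$ gives
$$
p_n=\E[1-d(R);\,N(V)\ge n].
$$

To evaluate $d$, drive the systems with $n$ and $n-1$ customers by the same free process, started from 0. If it reaches $1$ before $-(n-1)$, the first system has one extra loss and the two then coincide. Otherwise the second system empties first. The first system is then starting to serve its only customer, with some time $R'$ to the next arrival.

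Let $\Omega$ be the event that $N(V)\ge n$ and the second alternative occurs, and put $D_n=\Pp(\Omega)$. We have shown the exact relation $p_n=\E[1-w_n(1,R');\Omega]$. By Lemma 2.3,
$$
(1-\epsilon_n)D_n\le p_n\le D_n.
\eqno(3.4)
$$

Start the free process at a service start, with time $r$ to the next arrival. It never exceeds $k$ if and only if, for every $j\ge1$, departure $j$ comes no later than arrival $j+k$. By the representation of $V$ as a supremum, this has probability
$$
g_k(r)=\Pp\{V\le r+A_k\}.
$$
In particular, $J_n=\E[g_0(R);N(V)\ge n]$. The free process tends to $-\infty$. Stopping it at $-(n-1)$, we get
$$
J_n=\E[g_{n-1}(R');\Omega].
\eqno(3.5)
$$
Since $1-q_{n-1}=g_{n-1}(0)\le g_{n-1}(R')\le1$, relations (3.4) and (3.5) give (3.3). \qed

{\bf Theorem 3.3.} {\it Let $m=1$, and let $T$ or $S$ be nonarithmetic. Then (1.2) holds uniformly in $0<\rho<1$ if and only if (1.3) holds. In that case (3.1) also holds as $\rho\uparrow1$ and $n\to\infty$ in any manner, even if $v=\infty$.}

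\medskip
{\bf Proof.} Assume (1.3), and take any sequence of pairs $(\rho,n)$ with $n\to\infty$. If $q_{n-1}\to0$, then (3.3) suffices. Passing to a subsequence, we may therefore assume that $q_{n-1}$ is bounded away from zero. This forces $\rho\to1$, because $V$ increases with $\rho$.

We have $g_k(r)=\E F(r+A_k-\rho S)$ and $\E|A_n-n|=o(n)$. So (2.8) gives
$$
g_k(r)=F(n)[1+O(r/n)+o(1)],\qquad k=n-1,\ n.
\eqno(3.6)
$$
Thus $1-q_n\sim1-q_{n-1}\sim F(n)$. It follows that $q_n$ is also bounded away from zero, and $\delta=O(J_n)$ by Lemma 2.5.

Fix $\epsilon>0$. We show that the part of (3.5) with $R'>\epsilon n$ is negligible. On $\Omega$ the free process can be identified with the actual continuation of the infinite queue until it has fallen by $n-1$. The departure that completes this fall determines the departure that began it: the latter is the last preceding one that left $n-1$ more customers. By stationarity, for any nonnegative nondecreasing function $f$,
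$$
\E[f(R');\Omega]\le\E f(R)\le C\,\E[(1+T)f(T)].
$$
The last step holds because an interarrival interval of length $t$ contains on average at most $C(1+t)$ departures. For $r>\epsilon n$, (2.7) gives
$$
g_{n-1}(r)\le C\delta\,\frac{r+n}{h(r)}\le C\delta\,(1+\epsilon^{-1})\frac{r}{h(r)}.
$$
The function $r/h(r)$ is nondecreasing. So the part in question is at most
$$
C\delta\,(1+\epsilon^{-1})\,\E\Big[\frac{T^2}{h(T)};T>\epsilon n\Big]=o(\delta)=o(J_n).
$$
Apply (3.6) to the rest of (3.5), and let $\epsilon\to0$. This gives $J_n\sim(1-q_n)D_n$, and (3.4) proves (1.2) uniformly. As $\rho\uparrow1$, Lemma 2.5 turns (1.2) into $p_n(1-q_n)\sim\delta q_n$. This implies (3.1), as at the end of the proof of Theorem 3.1.

If (1.3) fails, fix $n$ and let $\rho\uparrow1$. By (2.7), $1-q_n\le\E F(A_n)\le CnF(0)$, and $q_n\to1$. Lemma 2.5 gives $J_n/(1-q_n)\to\infty$. Since $p_n\le1$, relation (1.2) cannot be uniform. \qed

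Uniformity allows us to pass to the critical load. Let $H$ be the first strict ascending ladder height of the walk with steps $S-T$. Let $U$ be its renewal function, counting the renewal at 0.

\medskip
{\bf Theorem 3.4.} {\it Let $m=1$ and $\rho=1$. Assume either that $v<\infty$, or that (1.3) holds and $T$ or $S$ is nonarithmetic. Then
$$
p_n\sim\frac{\E I_1}{U(n)}.
\eqno(3.7)
$$
If $v<\infty$, then $np_n\to v/2$. If $\E S^2=\infty$, $1<\alpha<2$ and $\ell$ is slowly varying, then
$$
\Pp\{S>x\}\sim x^{-\alpha}\ell(x)\quad\mbox{if and only if}\quad
p_n\sim\frac{\pi}{\sin\pi(\alpha-1)}\,n^{1-\alpha}\ell(n).
\eqno(3.8)
$$}

{\bf Proof.} We first check that, for fixed $n$, $p_n$ is continuous as $\rho\uparrow1$. Since departures are handled first, the order of events in a busy period is eventually that of the system with $\rho=1$. The number served is uniformly integrable by its geometric tail. The idle period $I$ of the finite system is uniformly integrable because $\E[I;I>b]\le\E\nu\cdot\E[T;T>b]$. Hence $\E\nu=\rho\E(\nu-L)+\E I$ converges, and so does $p_n=\E L/\E\nu$.

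Condition (1.3) holds under either assumption. By Theorem 3.1 or 3.3, together with (3.6), we have $p_n\sim\delta q_n/F(n)$ as $\rho\uparrow1$ and $n\to\infty$. For fixed $n$, as $\rho\uparrow1$,
$$
q_n\to1,\qquad \delta/F(0)\to\E I_1,\qquad F(n)/F(0)\to U(n).
$$
The last limit holds because the ladder heights converge from below, and exceed some $c$ with probability at least $c$. This proves (3.7).

If $v<\infty$, then $U(n)\sim n/\E H$, and the classical identity $\E H\cdot\E I_1=v/2$ gives $np_n\to v/2$.

Let $\E S^2=\infty$, and let $U_-$ be the renewal measure of $I_1$. By duality,
$$
\frac{1-\E\mbox{e}^{-sH}}{s}=\int_{[0,\infty)}f_s(y)\,U_-(\mbox{d}y),\qquad
f_s(y)=\int_0^\infty\mbox{e}^{-sx}\,\Pp\{S-T>x+y\}\,\mbox{d}x.
$$
The function $f_s$ is nonincreasing and at most 1. Its Lebesgue integral is $\E G_s((S-T)^+)$, where $G_s(y)=(\mbox{e}^{-sy}-1+sy)/s^2$. Since $0\le G_s'(y)\le y$, this differs from $\E G_s(S)$ by at most $\E(ST)=1$. Also $\E G_s(S)\to\infty$ as $s\downarrow0$, and $U_-([0,y])\sim y/\E I_1$. Hence the integral against $U_-$ is asymptotic to $\E G_s(S)/\E I_1$. Equivalently,
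$$
\int_0^\infty\mbox{e}^{-sx}\frac{U(x)}{\E I_1}\,\mbox{d}x\sim\frac{1}{\E\mbox{e}^{-sS}-1+s}.
$$
By [7, Theorem 8.1.6], the left relation in (3.8) holds if and only if the last denominator is asymptotic to $\Gamma(2-\alpha)(\alpha-1)^{-1}s^\alpha\ell(1/s)$. By Karamata's theorem [7, Section 1.7] and (3.7), this is equivalent to $p_n\sim\Gamma(\alpha-1)\Gamma(2-\alpha)n^{1-\alpha}\ell(n)$. The reflection formula gives (3.8). \qed

The next theorem supplies the Tauberian condition needed to take differences in such relations. For an ordinary busy period of the system with capacity $n$, let $\nu_n$ and $L_n$ be the numbers of arrivals and losses. Put $c_n=\Pp\{L_n>0\}/\E\nu_n$.

\medskip
{\bf Theorem 3.5.} {\it Let $m=1$ and $\rho\le1$. The sequence $c_n$ is nonincreasing, and
$$
(1-\epsilon_{n+1})c_n\le p_n-p_{n+1}\le c_n.
\eqno(3.9)
$$
If $p_n$ is regularly varying with index $-\beta<0$, then $1/p_{n+1}-1/p_n\sim\beta/(np_n)$. In particular, for $\rho=1$ and $v<\infty$,
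$$
\lim_{n\to\infty}\Big(\frac1{p_{n+1}}-\frac1{p_n}\Big)=\frac2v.
\eqno(3.10)
$$}

{\bf Proof.} Drive busy periods of the systems with capacities $n$ and $n+1$ by the same free process. If $L_n=0$, they coincide. Otherwise the larger system admits the first customer lost by the smaller. From then on it holds one more customer and has the same losses, until the smaller system empties. At that moment the larger system starts serving its only customer, with some time $r$ to the next arrival.

Thus $\nu_{n+1}\ge\nu_n$ and $\{L_{n+1}>0\}\subset\{L_n>0\}$, so $c_{n+1}\le c_n$. The busy period of the larger system has cost zero, that is,
$$
0=\E(L_n-p_{n+1}\nu_n)-\E[1-w_{n+1}(1,r);\,L_n>0].
$$
Divide by $\E\nu_n$ and use Lemma 2.3 to obtain (3.9).

If $p_n$ is regularly varying with negative index, summation gives $p_n\sim\sum_{k\ge n}c_k$. The monotone density theorem [7, Section 1.7] then yields $c_n\sim\beta p_n/n$. Together with (3.9), this proves the second assertion. Relation (3.10) follows from Theorem 3.4. \qed

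The differences $p_n-p_{n+1}$ themselves need not decrease. Each new waiting place can be worth more than the preceding one over an arbitrarily long range.

\medskip
{\bf Theorem 3.6.} {\it For every integer $n_0\ge2$ and every $\rho\in(0,1]$ there is a single-server system with load $\rho$, two-valued service times and three-valued interarrival times, for which $p_n-p_{n+1}$ is strictly increasing on $1\le n\le n_0$.}

\medskip
{\bf Proof.} We drop the normalization of the time unit. Fix an irrational $t\in(3/2,5/3)$. A service is \emph{long}, of length $t$, with probability $b$, and otherwise has length $a^2$. An interarrival time equals 1 with probability $a$, and otherwise equals $2a^2$. Arrivals thus come in bursts of mean size $1/a$. The system regenerates whenever a burst finds it empty.

Fix $b$ and $n$, and let $a\to0$. The bursts become instantaneous, occur at integer times, and grow without bound. The first burst of a cycle starts a long service and fills the buffer. Since $t>1$, the buffer is refilled during each later long service. Hence a long service is followed by another with limiting probability $r=1-(1-b)^{n-1}$. Otherwise the system empties.

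In the limit, the cycle therefore contains $G$ long services and $\lceil Gt\rceil$ bursts, where $\Pp\{G\ge k\}=r^{k-1}$. The means converge as well, since from any state the cycle ends within a bounded number of bursts with probability bounded below. By Wald's identity, and because $\lceil t\rceil=2$, $\lceil2t\rceil=4$ and $\lceil3t\rceil=5$,
$$
\lim_{a\to0}\frac ba(1-p_n)=\frac{\E G}{\E\lceil Gt\rceil}
=\frac{1+r+r^2+O(r^3)}{2+2r+r^2+O(r^3)}=\frac12+\frac{(n-1)^2b^2}{4}+O(b^3).
$$
For small $b$ this is strictly convex on $1\le n\le n_0+1$. The same is then true of $1-p_n$ for small $a$, and we take $a$ so small that the load exceeds 1.

To reduce the load to $\rho$, replace each interarrival time independently, with probability $\kappa$, by a suitable constant of order $1/\kappa$. For small $\kappa$ such an interval empties the system, so it can only cut a busy period short. By dominated convergence, $p_1,\dots,p_{n_0+1}$ tend to their former values as $\kappa\to0$. The strict inequalities therefore persist. \qed

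\section{Discussion}

Theorems 3.1 and 3.3 control the relative error however small $p_n$ is. Under their assumptions, any asymptotic formula for the infinite-buffer quantities can therefore be carried over to the loss probability. For example, if $v<\infty$ and $n\delta\to x\in(0,\infty)$, the classical heavy traffic limit gives $q_n\to\mbox{e}^{-2x/v}$. Then (3.1) extends Theorem 3.4 of [1] to $GI/GI/m/n$, for the scaled families considered here. When $n\delta\to\infty$ the exponential approximation to $q_n$ may fail, but (3.1) still holds.

At fixed load, Theorem 3.2 covers light and heavy tails at once. If $\Pp\{V>x\}\sim C_0\mbox{e}^{-\eta x}$ with $\eta>0$, then $V-A_n$, given that it is positive, is asymptotically exponential. With $\sigma=\E\mbox{e}^{-\eta T}$, relation (2.9) gives
$$
p_n\sim C_0\,\sigma^n\,\frac{\E[1-\mbox{e}^{-\eta(T-V)^+}]}{1-\sigma}.
$$
For exponential service this is the leading term of relation (3.5) of [1], though we do not recover the finer remainder given there. The last fraction generally differs from $1-\rho$, so the condition $\rho\uparrow1$ in Theorem 3.1 cannot be dropped. If instead $q_{n+1}/q_n\to1$ and $T$ is nonarithmetic, the same excess tends to infinity. The renewal theorem then gives $p_n\sim(1-\rho)q_n$.

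Relation (3.10) extends Theorem 3.3 of [1] to general service times, still with only second moments and no lattice condition. Relation (3.8) is a counterpart of the stable asymptotics for reflected L\'evy processes in [4], and Theorem 3.5 gives its local form.

Concavity of throughput in the buffer size is known for exponential servers [3], and for many networks with blocking and new-better-than-used service times [18]. Theorem 3.6 shows that it fails for $GI/GI/1/n$ in general, while Theorem 3.5 shows that it survives asymptotically when $\rho\le1$.

Two devices in Section 2 have close precedents. Keeping all servers busy with artificial customers is used by Gamarnik and Goldberg [10]. Step 2 of Lemma 2.2 is a variant of Lorden's overshoot bound, and a different leave-one-server-out argument appears in Hong [11].

We have not treated $\rho>1$. For $m>1$ we have not obtained a fixed-load formula or a local theorem.

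\section*{References}

\noindent[1] V.M.Abramov, Asymptotic analysis of the $GI/M/1/n$ loss system as $n$ increases to infinity, Ann. Oper. Res. 112 (2002) 35--41; arXiv:math/0505597.

\smallskip\noindent[2] V.M.Abramov, Asymptotic analysis of losses in the $GI/M/m/n$ queueing system as $n$ increases to infinity, arXiv:math/0505127.

\smallskip\noindent[3] V.Anantharam and P.Tsoucas, Concavity of throughput in series of queues with finite buffers, Technical Report 1989-30, University of Maryland (1989).

\smallskip\noindent[4] L.N.Andersen, S.Asmussen, P.W.Glynn and M.Pihlsg{\aa}rd, L\'evy processes with two-sided reflection, in: {\em L\'evy Matters V} (Springer, Cham, 2015) 67--182.

\smallskip\noindent[5] S.Asmussen, {\em Applied Probability and Queues}, 2nd ed. (Springer, New York, 2003).

\smallskip\noindent[6] A.Baiocchi, Analysis of the loss probability of the $MAP/G/1/K$ queue, part I: Asymptotic theory, Stochastic Models 10 (1994) 867--893.

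\smallskip\noindent[7] N.H.Bingham, C.M.Goldie and J.L.Teugels, {\em Regular Variation} (Cambridge University Press, 1987).

\smallskip\noindent[8] B.D.Choi, B.Kim and I.-S.Wee, Asymptotic behavior of loss probability in $GI/M/1/K$ queue as $K$ tends to infinity, Queueing Systems 36 (2000) 437--442.

\smallskip\noindent[9] Y.S.Chow, On moments of ladder height variables, Adv. Appl. Math. 7 (1986) 46--54.

\smallskip\noindent[10] D.Gamarnik and D.A.Goldberg, Steady-state $GI/G/n$ queue in the Halfin--Whitt regime, Ann. Appl. Probab. 23 (2013) 2382--2419.

\smallskip\noindent[11] Y.Hong, A new $1/(1-\rho)$-scaling bound for multiserver queues via a leave-one-out technique, preprint (2025).

\smallskip\noindent[12] P.R.Jelenkovi\'c, Subexponential loss rates in a $GI/GI/1$ queue with applications, Queueing Systems 33 (1999) 91--123.

\smallskip\noindent[13] J.Kim and B.Kim, Asymptotic analysis for loss probability of queues with finite $GI/M/1$ type structure, Queueing Systems 57 (2007) 47--55.

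\smallskip\noindent[14] M.Miyazawa, Complementary generating functions for the $M^X/GI/1/k$ and $GI/M^Y/1/k$ queues and their application to the comparison of loss probabilities, J. Appl. Probab. 27 (1990) 684--692.

\smallskip\noindent[15] M.Miyazawa, Y.Sakuma and S.Yamaguchi, Asymptotic behaviors of the loss probability for a finite buffer queue with QBD structure, Stochastic Models 23 (2007) 79--95.

\smallskip\noindent[16] M.Miyazawa and H.Tijms, Comparison of two approximations for the loss probability in finite-buffer queues, Probab. Engrg. Inform. Sci. 7 (1993) 19--27.

\smallskip\noindent[17] M.Pihlsg{\aa}rd, Loss rate asymptotics in a $GI/G/1$ queue with finite buffer, Stochastic Models 21 (2005) 913--931.

\smallskip\noindent[18] R.Rajan and R.Agrawal, Concavity of queueing systems with NBU service times, Adv. Appl. Probab. 30 (1998) 551--567.

\smallskip\noindent[19] H.Sakasegawa, M.Miyazawa and G.Yamazaki, Evaluating the overflow probability using the infinite queue, Management Sci. 39 (1993) 1238--1245.

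\smallskip\noindent[20] D.Sonderman, Comparing multi-server queues with finite waiting rooms, I: Same number of servers, Adv. Appl. Probab. 11 (1979) 439--447.

\smallskip\noindent[21] H.C.Tijms, Heuristics for finite-buffer queues, Probab. Engrg. Inform. Sci. 6 (1992) 277--285.

\smallskip\noindent[22] W.Whitt, Heavy-traffic limits for loss proportions in single-server queues, Queueing Systems 46 (2004) 507--536.

\end{document}
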